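\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\LL}{\mathcal L}
\newcommand{\tr}{\mathsf T}
\newcommand{\sw}{\mathsf w}
\newcommand{\nn}[1]{[\![#1]\!]}

\title{Superconvergence of the deep learning method for high-dimensional PIDEs and coupled FBSDEs with jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The deep FBSDE method solves a parabolic integro-differential equation (PIDE) by simulating a coupled forward-backward stochastic differential equation with jumps and minimizing a terminal loss $\LL$. Known estimates bound its squared error by $C(h+\LL)$ at best, where $h$ is the time step. We prove that, when the coefficients have $\alpha$-H\"older derivatives and matching time regularity, the squared error in the PIDE solution at the initial time, and in smooth statistics of the solution process, is at most $C(h^{1+\alpha-\epsilon}+\LL-\inf\LL)$. The exponent $1+\alpha$ is optimal for every $\alpha\in(0,1]$. For Lipschitz derivatives, the order of the unmodified method is therefore arbitrarily close to one instead of one half. Weak coupling is replaced by the existence of a Lipschitz decoupling field, the diffusion may degenerate, the jump activity may be infinite, and the constants do not depend on the space dimension.
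\end{abstract}

\noindent\textbf{Key words.} parabolic integro-differential equations, coupled FBSDEs with jumps, deep learning, superconvergence, duality

\noindent\textbf{AMS subject classifications.} 60H35, 65C30, 65M15, 60H10, 65M75

\section{Introduction}
This paper is concerned with the accuracy of the deep FBSDE method, which computes the solution $u$ of a high-dimensional parabolic integro-differential equation (PIDE) from the associated forward-backward stochastic differential equation with jumps (FBSDEJ). We show that the order of convergence of the computed value of $u$ is up to twice the order given by the available error estimates.

PIDEs and FBSDEJs describe pricing, hedging and control problems with discontinuous dynamics \cite{Delong}, and the Feynman--Kac formula of \cite{BBP} links the two. Backward time-stepping schemes are well understood; see \cite{Zhang} for the Brownian case, \cite{BE} for jumps and \cite{BZ} for weakly coupled systems. They require conditional expectations, which are expensive in high dimension. The deep BSDE method \cite{EHJ} avoids them. It runs the backward equation forward in time, represents the unknown initial value and integrands by neural networks, and minimizes the mean square violation $\LL$ of the terminal condition.

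The analysis of this method rests on a posteriori estimates, which go back to Bender and Steiner \cite{BS}. Han and Long \cite{HL} bounded the squared error by $C(h+\LL)$ for weakly coupled Brownian equations. Related bounds are known for monotone McKean--Vlasov systems \cite{RSZ}, for drifts depending on $Z$ \cite{NHO}, and for strongly coupled, uniformly elliptic equations with a classical solution \cite{BF}. For equations with jumps, Wang, Wang, Li, Gao and Fu \cite[Theorem 3.1]{WWLGF} obtained
\begin{equation}\label{old}
\text{squared error}\le C\,(h^{1-\epsilon}+\LL)
\end{equation}
under weak coupling or monotonicity. They can take $\epsilon=0$ if the coefficients have Lipschitz derivatives, or if the jumps satisfy the invertibility condition of \cite{BE}. Gnoatto, Oberpriller and Picarelli \cite{GOP} treated decoupled equations with infinite activity. Most recently, Feng and Garry \cite{FG} proved two-sided estimates for monotone, fully coupled McKean--Vlasov equations with jumps. Their discretization term is $O(h)$ when the path-regularity modulus of the solution is $O(h)$.

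None of these results gives an order above $1/2$. They measure the pathwise error, and in general neither its square nor the loss can be made smaller than a multiple of $h$. The main output of the method, however, is the value $u(0,\xi)$. For the backward Euler scheme this value has order one: Gobet and Labart \cite{GL} proved this for decoupled, uniformly elliptic Brownian equations whose data have at least three bounded derivatives. That result does not transfer to the deep method. A minimizer of $\LL$ need not be the backward Euler solution, and the comparison between the two in \cite{HL,WWLGF} costs a multiple of $\LL$.

We improve both terms on the right of \eqref{old}. For coefficients with $\alpha$-H\"older derivatives we prove
\begin{equation}\label{new}
\E|Y_0^\pi-u(0,\xi)|^2\le C\,(h^{1+\alpha-\epsilon}+\LL-\inf\LL),
\end{equation}
together with the same bound for expectations of smooth functionals of the solution. The exponent $1+\alpha$ cannot be increased. The part of the loss that no training can remove thus does not enter the error at leading order. We know of no earlier estimate of this kind for the deep BSDE method, even without coupling or jumps. As a first step we also prove \eqref{old} with $\epsilon=0$ for Lipschitz coefficients, assuming only a Lipschitz decoupling field.

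Several ideas in the proof come from elsewhere. The overall plan is the Aubin--Nitsche, or dual weighted residual, argument of finite element theory \cite{BR}. Weak errors of stochastic schemes were represented through linearized and adjoint equations in \cite{CKL,GL}. Descent directions for the continuous-time loss were studied in \cite{CZ}, and the dual description of an optimal initial value is familiar from mean-variance hedging \cite{Schweizer}. Pasting local estimates along a decoupling field is due to \cite{Delarue,MWZZ}. The $L^2$-regularity of martingale integrands was introduced in \cite{Zhang}; our dyadic argument is a variant of the block argument in \cite{BE}, and fractional rates appear in \cite{GM}.

Section 2 describes the scheme, and Section 3 states the assumptions and the main theorem. The proof occupies Sections 4--7, which treat stability, the linearized system, the time discretization and the deep learning error in turn. Section 8 gives examples showing sharpness, and Section 9 concludes.

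\section{The deep learning scheme for PIDEs and coupled FBSDEJs}
We introduce the equations, their Euler discretization and the network approximation.

\subsection{PIDEs and coupled FBSDEJs}
Let $W$ be a $d$-dimensional Brownian motion. Let $\mu$ be a Poisson random measure on $[0,T]\times E$, where $E=\R^d\setminus\{0\}$, with intensity $dt\,\lambda(de)$ and $\int_E(1\wedge|e|^2)\lambda(de)<\infty$. Let $\tilde\mu$ be the compensated measure and $\xi$ a square integrable random vector in $\R^d$. We take $W,\mu,\xi$ independent and write $\E_t$ for conditional expectation in the augmented filtration $(\mathcal F_t)$ that they generate.

We consider the following system for $u:[0,T]\times\R^d\to\R^m$, with $u(T,\cdot)=g$:
\begin{multline*}
\partial_tu+\nabla u\,b+\tfrac12{\rm Tr}(\sigma\sigma^\tr\nabla^2u)+\int_E\big(u(t,x+\beta)-u-\nabla u\,\beta\big)\lambda(de)\\
+f\Big(t,x,u,\nabla u\,\sigma,\int_E\big(u(t,x+\beta)-u\big)\gamma(e)\lambda(de)\Big)=0.
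\end{multline*}
Here $b,\sigma$ are evaluated at $(t,x,u)$ and $\beta$ at $(t,x,u,e)$. With $\Gamma_t=\int_EU_t(e)\gamma(e)\lambda(de)$, the associated FBSDEJ is
\begin{equation}\label{fbsde}
\left\{\begin{aligned}
dX_t&=b(t,X_t,Y_t)dt+\sigma(t,X_t,Y_t)dW_t+\int_E\beta(t,X_{t-},Y_{t-},e)\tilde\mu(dt,de),&X_0&=\xi,\\
dY_t&=-f(t,X_t,Y_t,Z_t,\Gamma_t)dt+Z_tdW_t+\int_EU_t(e)\tilde\mu(dt,de),&Y_T&=g(X_T).
\end{aligned}\right.
\end{equation}
The two are connected by $Y_t=u(t,X_t)$, which is the only sense in which we use the PIDE.

It is convenient to merge the two noises. Let $\nu$ be the measure on the disjoint union $\{1,\dots,d\}\sqcup E$ that equals counting measure on the first part and $\lambda$ on the second. Put $\HH=L^2(\nu)$ and
\[
V=(Z,U)\in\HH^m,\qquad \Sigma=(\sigma,\beta)\in\HH^d,\qquad S=(X,Y),\qquad\Theta=(S,V).
\]
We write $V\,dM=Z\,dW+\int_EU\tilde\mu(dt,de)$ and omit left limits in integrands. Then \eqref{fbsde} reads
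\[
dX=b(t,S)dt+\Sigma(t,S)dM,\qquad dY=-f(t,\Theta)dt+VdM.
\]
The symbol $|\cdot|$ denotes the Euclidean, Frobenius or $\HH$-norm. For derivatives of the coefficients it denotes the operator norm.

For matrix-valued functions $q,q'$ of $e$, we write $qq'$ for the pointwise product and $\langle q,q'\rangle=\int qq'\,d\nu$. If $dA=D\,dt+q\,dM$, we put $A_t^+(e)=A_{t-}+1_E(e)q_t(e)$. If also $dA'=D'dt+q'dM$, It\^o's product rule is
\begin{equation}\label{prod}
d(AA')=\big(DA'+AD'+\langle q,q'\rangle\big)dt+\big(qA'+A^+q'\big)dM.
\end{equation}
For processes we use the norms
\[
\|A\|_{*p}=\big\|\sup_t|A_t|\big\|_{L^p},\qquad \|A\|_p=\Big\|\Big(\int|A_t|^2dt\Big)^{1/2}\Big\|_{L^p},\qquad \nn{\Theta}_p=\|S\|_{*p}+\|V\|_p .
\]

\subsection{Time discretization}
Let $0=t_0<\dots<t_N=T$ be a partition with mesh $h$, and let $\tau=\tau(t)=t_n$ on $[t_n,t_{n+1})$. A \emph{control} is a pair $c=(Y_0^\pi,V^\pi)$ such that $Y_0^\pi$ is $\mathcal F_0$-measurable, $V^\pi_t=V^\pi_\tau$ is $\mathcal F_\tau$-measurable, and
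\[
\|c\|^2=\E|Y_0^\pi|^2+\|V^\pi\|_2^2<\infty .
\]
Controls form a Hilbert space. Each control determines $\Theta^\pi=(X^\pi,Y^\pi,V^\pi)$ through the Euler scheme, which we write with its continuous-time interpolation:
\begin{equation}\label{euler}
dX^\pi_t=b(\tau,S^\pi_\tau)dt+\Sigma(\tau,S^\pi_\tau)dM_t,\quad X_0^\pi=\xi,\qquad dY^\pi_t=-f(\tau,\Theta^\pi_\tau)dt+V^\pi_\tau dM_t .
\end{equation}
The residual, the loss and the minimal loss are
\[
R(c)=Y_T^\pi-g(X_T^\pi),\qquad \LL(c)=\E|R(c)|^2,\qquad \LL^*=\inf_c\LL(c).
\]

\subsection{Approximation by neural networks}
The deep FBSDE method of \cite{WWLGF} minimizes $\LL$ over controls of the form
\[
Y_0^\pi=\mathcal A(\xi),\qquad Z^\pi_{t_n}=\mathcal B_n(X^\pi_{t_n},Y^\pi_{t_n}),\qquad U^\pi_{t_n}(e)=\mathcal C_n(X^\pi_{t_n},Y^\pi_{t_n},e),
\]
where $\mathcal A,\mathcal B_n,\mathcal C_n$ are feedforward ReLU networks. By Lemma \ref{networks} below, the infimum of $\LL$ over all such networks equals $\LL^*$. The \emph{excess loss} $\LL-\LL^*$ is therefore exactly the part of the loss that larger networks and better training can remove. Our estimates hold for every control, so the architecture plays no further role.

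\section{Assumptions and main results}
We fix a constant $K\ge1$.

\begin{assumption}
The functions $b,\Sigma,f,g$ are $K$-Lipschitz in the space variables, bounded by $K$ at the origin, and $\frac12$-H\"older in $t$ with constant $K$. Moreover $\int_E\gamma^2d\lambda\le K^2$.
\end{assumption}

The next assumption takes the place of weak coupling.

\begin{assumption}
There is a continuous function $u$, $K$-Lipschitz in $x$, with $|u(t,0)|\le K$ and $u(T,\cdot)=g$, that has the following property. For every $(t,x)$, system \eqref{fbsde} started from $X_t=x$ has a solution $\Theta^{t,x}$ with $\nn{\Theta^{t,x}}_2<\infty$ and $Y^{t,x}_s=u(s,X^{t,x}_s)$ for $s\in[t,T]$.
\end{assumption}

In \cite[Theorem 5.1]{WWLGF} such a decoupling field is derived from the weak coupling and monotonicity hypotheses of that paper. Here we read the conditions of \cite{WWLGF} on $\beta$ and $\gamma$ in $L^2(\lambda)$, which is how its proofs use them. Assumption 2 also holds for many strongly coupled systems on arbitrary horizons; see \cite{Delarue,MWZZ}.

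The higher rate requires a little more smoothness.

\begin{assumption}
There are $\alpha\in(0,1]$ and $\rho:E\to[0,K]$, with $\int_E\rho^2d\lambda\le K^2$ and $|\gamma|\le\rho$, such that the following holds. Each $\chi\in\{b,\sigma,f,g\}$ is differentiable in its space variables $v$, and
\[
|\nabla\chi(t,v)-\nabla\chi(t,v')|\le K|v-v'|^\alpha,\qquad|\chi(t,v)-\chi(t',v)|\le K|t-t'|^{(1+\alpha)/2}.
\]
For each $e$, the function $\beta(\cdot,\cdot,e)$ satisfies the same inequalities with $\rho(e)$ in place of $K$, and $|\beta(t,0,e)|+|\nabla\beta(t,v,e)|\le\rho(e)$.
\end{assumption}

For $\alpha=1$, the spatial smoothness is that of condition (i) in \cite[Theorem 3.1]{WWLGF}. We assume neither ellipticity nor any smoothness of $u$.

Let $\varphi$ and $\psi$ be real-valued functions that satisfy the conditions imposed on $g$ and $f$, respectively. A statistic of the solution and its computed counterpart are
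\[
J=\E\Big[\varphi(X_T)+\int_0^T\psi(t,X_t,Y_t,Z_t,\Gamma_t)dt\Big],\qquad J^\pi=\E\Big[\varphi(X^\pi_T)+\int_0^T\psi(\tau,\Theta^\pi_\tau)dt\Big].
\]

\begin{theorem}[Error estimates for the deep FBSDE method]\label{main}
Let Assumptions 1 and 2 hold. There is $h_0=h_0(K,T)\in(0,1]$ such that the following statements hold for every partition with $h\le h_0$ and every control $c$.
\begin{enumerate}
\item[\rm(i)] With $C=C(K,T)$,
\[
\max_{n<N}\sup_{t_n\le t\le t_{n+1}}\E|S_t-S^\pi_{t_n}|^2+\nn{\Theta-\Theta^\pi}_2^2\le C\big[(1+\E|\xi|^2)h+\LL(c)\big].
\]
\item[\rm(ii)] Suppose that Assumption 3 holds and that $\xi$ has moments of all orders. Then for every $\epsilon\in(0,\alpha)$ we have $\LL^*\le C_\epsilon h^{1-\epsilon}$ and
\begin{equation}\label{super}
\E|Y_0^\pi-u(0,\xi)|^2+|J^\pi-J|^2\le C_\epsilon h^{1+\alpha-\epsilon}+C\big(\LL(c)-\LL^*\big).
\end{equation}
\item[\rm(iii)] Suppose that Assumption 3 holds and that $\xi$ is deterministic. Then for every $\epsilon\in(0,\alpha)$,
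\begin{equation}\label{grad}
|Y_0^\pi-u(0,\xi)|^2+|J^\pi-J|^2\le C_\epsilon\big[(h+\LL(c))^{1+\alpha-\epsilon}+\|\nabla\LL(c)\|^2\big],
\end{equation}
where $\nabla\LL$ is the G\^ateaux gradient on the Hilbert space of controls.
\end{enumerate}
In {\rm(ii)} and {\rm(iii)}, $C$ depends only on $K,T,m,\alpha$, and $C_\epsilon$ depends in addition on $\epsilon$ and the moments of $|\xi|$. No constant depends on $d$, on the partition or on the control.
\end{theorem}

Since $|\Gamma-\Gamma^\pi|\le K|V-V^\pi|$, part (i) contains \eqref{old}, with $\epsilon=0$ and without either of the additional conditions of \cite{WWLGF}. Part (ii) is the main result. For $\alpha=1$, a network with excess loss $O(h^2)$ yields $u(0,\xi)$ with error $O(h^{1-\epsilon})$, although its loss may be of order $h$. Part (iii) is an a posteriori version, whose right-hand side involves only the data and the computed control. Section 8 shows that the exponent $1+\alpha$ is optimal in both (ii) and (iii).

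From now on $C$ denotes a constant depending only on $K,T,m,\alpha$ and the order $p$ of the moments under consideration. In the $L^2$ estimates of Section 4 it depends only on $K$ and $T$.

\section{Stability of the coupled system}
We use freely the standard moment, stability and Markov properties of Lipschitz SDEs and BSDEs with jumps \cite{BBP,Delong,Kunita}. Their constants come from It\^o's formula and martingale inequalities in Hilbert space, so they do not depend on the dimension. One such estimate will be used repeatedly. If $dA=-D\,dt+q\,dM$ and $|D|\le C|q|+D'$, then
\begin{equation}\label{mart}
\|q\|_p\le C\Big(\|A\|_{*p}+\Big\|\int D'_t\,dt\Big\|_{L^p}\Big),\qquad p\ge2,
\end{equation}
and for $p=2$ this also holds conditionally on $\mathcal F_t$. Indeed, $\|q\|_p\le C\|\int q\,dM\|_{*p}$, and after localization the term $C\int|q|dt$ is absorbed on short time intervals.

By Assumption 2, $X$ solves the SDE with the Lipschitz coefficients
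\[
\tilde b(t,x)=b(t,x,u(t,x)),\qquad\tilde\Sigma(t,x)=(\tilde\sigma,\tilde\beta)(t,x)=\Sigma(t,x,u(t,x)).
\]
Together with the backward equation this forms the \emph{decoupled system}. Its Markov property provides solutions of \eqref{fbsde} with $Y=u(\cdot,X)$ from any square integrable initial state. The SDE estimates and \eqref{mart} give
\begin{equation}\label{flow}
\nn{\Theta^{t,x}}_p\le C(1+|x|),\qquad\nn{\Theta^{t,x}-\Theta^{t,x'}}_p\le C|x-x'|
\end{equation}
for $p=2$, and for all $p\ge2$ under Assumption 3. For $s\le t$ we have $u(s,x)=\E[u(t,X_t^{s,x})+\int_s^tf\,dr]$. Hence
\begin{equation}\label{time}
|u(t,x)-u(s,x)|^2\le C(1+|x|^2)(t-s),\qquad\E_s|S_t-S_s|^2\le C(1+|X_s|^2)(t-s).
\end{equation}

\begin{lemma}[Stability under perturbations]\label{stab}
Let Assumptions 1 and 2 hold. Suppose that $\nn{\hat\Theta}_2<\infty$ and that $\hat\Theta$ solves \eqref{fbsde} on $[t,T]$ with $b,\Sigma,f,g$ replaced by $b+r^b$, $\Sigma+r^\Sigma$, $f+r^f$, $g+r^g$. Let $\Theta$ be the solution started from $\hat X_t$ at time $t$. Then
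\[
\nn{\hat\Theta-\Theta}_2^2\le C\varrho^2,\qquad\varrho^2=\E\Big[|r^g|^2+\Big(\int_t^T(|r^b|+|r^f|)ds\Big)^2+\int_t^T|r^\Sigma|^2ds\Big].
\]
\end{lemma}

\begin{proof}
Put $\eta_s=\hat Y_s-u(s,\hat X_s)$, so that $\eta_T=r^g$. On an interval $[s_0,s_1]$, let $\Delta\Theta$ be the difference between $\hat\Theta$ and the solution started from $\hat X_{s_0}$ at time $s_0$. The forward and backward estimates on this interval are
\[
\|\Delta X\|_{*2}^2\le C\big((s_1-s_0)\|\Delta S\|_{*2}^2+\varrho^2\big),\qquad\|\Delta Y\|_{*2}^2\le C\big(\E|\Delta Y_{s_1}|^2+\|\Delta X\|_{*2}^2+\varrho^2\big).
\]
Moreover $|\Delta Y_s-\eta_s|\le K|\Delta X_s|$. If $s_1-s_0$ is below a threshold depending only on $K$ and $T$, it follows that
\[
\E\sup_{s_0\le s\le s_1}|\eta_s|^2\le C(\E|\eta_{s_1}|^2+\varrho^2).
\]
Backward induction over a bounded number of such intervals gives $\|\eta\|_{*2}\le C\varrho$. Thus $\hat X$ solves the SDE with coefficients $\tilde b,\tilde\Sigma$ up to sources of size $C\varrho$, and so $\|\hat X-X\|_{*2}\le C\varrho$. The backward estimate on $[t,T]$ completes the proof.
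\end{proof}

\begin{proof}[Proof of Theorem \ref{main}{\rm(i)}]
Lemma \ref{stab} applies to $\Theta^\pi$ with $r^g=R(c)$ and $r^\chi_t=\chi(\tau,\Theta^\pi_\tau)-\chi(t,\Theta^\pi_t)$ for $\chi=b,\Sigma,f$. By \eqref{euler},
\begin{equation}\label{incr}
\E\int_0^T|S^\pi_t-S^\pi_\tau|^2dt\le Ch\big(1+\nn{\Theta^\pi}_2^2\big).
\end{equation}
Using \eqref{flow}, we obtain
\[
\nn{\Theta^\pi-\Theta}_2^2\le C\big[\LL(c)+(1+\E|\xi|^2)h+h\nn{\Theta^\pi-\Theta}_2^2\big].
\]
The last term is absorbed when $h$ is small. The remaining term in (i) is then bounded by \eqref{time}.
\end{proof}

\begin{remark}
In \cite{WWLGF} the driver may be evaluated at either $Y^\pi_{t_n}$ or $Y^\pi_{t_{n+1}}$, and \eqref{euler} is the first choice. Part (i) gives $\|c\|^2\le C(1+\E|\xi|^2+\LL(c))$. By Gronwall's lemma, the two schemes driven by the same control then differ on the grid by at most $Ch(1+\E|\xi|^2+\LL(c))$ in mean square. After absorbing the term $h\LL(c)$, we obtain \eqref{old} with $\epsilon=0$ for the second choice as well.
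\end{remark}

\section{The linearized system}
In Sections 5--7, Assumptions 1--3 are in force. Comparing difference quotients of step $|t-t'|^{1/2}$ shows that $\nabla b,\nabla\Sigma,\nabla f$ are $\frac\alpha2$-H\"older in $t$. The symbol $\Delta$ now denotes the difference between quantities computed along $\Theta^{t,x}$ and along $\Theta^{t,x'}$.

\subsection{The gradient of the decoupling field}
\begin{lemma}\label{holder}
The function $u(t,\cdot)$ is differentiable, $|\nabla u(t,x)-\nabla u(t,x')|\le C|x-x'|^\alpha$, and $\nabla u$ is jointly continuous.
\end{lemma}

\begin{proof}
For $s\in(0,1)$, Taylor's formula shows that $(1-s)\Theta^{t,x}+s\Theta^{t,x'}$ solves \eqref{fbsde} with sources bounded by $Cs|\Delta\Theta|^{1+\alpha}$. For $\Sigma$ and $g$ only $\Delta S$ enters this bound. By Lemma \ref{stab} and \eqref{flow},
\[
\big|(1-s)u(t,x)+su(t,x')-u(t,x+s(x'-x))\big|\le Cs|x-x'|^{1+\alpha}.
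\]
If $u(t,\cdot)$ is differentiable at $x$, we divide by $s$ and let $s\to0$ to get
\begin{equation}\label{taylor}
|u(t,x')-u(t,x)-\nabla u(t,x)(x'-x)|\le C|x-x'|^{1+\alpha}\quad\text{for all }x'.
\end{equation}
Let $x,x'$ be two points of differentiability and let $|v|=|x-x'|$. Applying \eqref{taylor} to the pairs $(x,x')$, $(x,x'+v)$ and $(x',x'+v)$ gives $|(\nabla u(t,x)-\nabla u(t,x'))v|\le C|v|^{1+\alpha}$. Points of differentiability are dense. Hence $\nabla u(t,\cdot)$ extends to an $\alpha$-H\"older function for which \eqref{taylor} holds everywhere. Joint continuity follows from \eqref{taylor} and the continuity of $u$.
\end{proof}

All derivatives of the coefficients are now evaluated along the solution. We write
\[
\nabla f\,\dot\Theta=f_x\dot X+f_y\dot Y+\langle\theta,\dot V\rangle,\qquad\theta\in\HH^{m\times m}.
\]
Then $|\theta|\le C$, and $|\theta(e)|=|f_\Gamma\gamma(e)|\le C\rho(e)$ on $E$. Put $P_t=\nabla u(t,X_t)$, so that $\tilde b_x=b_x+b_yP$ and $\tilde\Sigma_x=\Sigma_x+\Sigma_yP$.

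\begin{lemma}[Equation for the gradient]\label{gradient}
We have $dP=-F\,dt+Q\,dM$, where for $v\in\R^d$
\begin{equation}\label{F}
Fv=P\tilde b_xv+\langle Q,\tilde\Sigma_xv\rangle+f_xv+f_yPv+\langle\theta,Qv+P^+\tilde\Sigma_xv\rangle .
\end{equation}
For all $p\ge2$, uniformly in the starting point,
\begin{equation}\label{Q}
\|Q\|_p+\E\exp\Big(p\int|Q_s|ds\Big)\le C,\qquad\|\Delta Q\|_p\le C|x-x'|^\alpha .
\end{equation}
\end{lemma}

\begin{proof}
Regard $\tilde b_x,\tilde\Sigma_x,\nabla f$ as given bounded processes. Then \eqref{F} is the driver of a linear BSDE, to which we attach the terminal value $\nabla g(X_T)$. The driver is Lipschitz because $\theta$ is bounded on $E$. The solution $(\tilde P,\tilde Q)$ has $\tilde P$ bounded, and $\|\tilde Q\|_p<\infty$ by \eqref{mart}.

Fix a time $s$ and $v\in\R^d$. Let $d\dot X=\tilde b_x\dot Xdt+\tilde\Sigma_x\dot XdM$ with $\dot X_s=v$, and put $\dot Y=\tilde P\dot X$. By \eqref{prod}, $\dot Y$ has integrand $\dot V=\tilde Q\dot X+\tilde P^+\tilde\Sigma_x\dot X$ and drift $-\nabla f\,\dot\Theta$. Also $\dot Y_T=\nabla g\,\dot X_T$. So $\dot\Theta$ solves the linearization of the decoupled system.

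Let $\Theta'$ be the solution started from $X_s+v$ at time $s$. By Lemma \ref{holder}, $\Theta'-\Theta-\dot\Theta$ solves the same linear system, with forward initial value zero and with sources bounded by $C|\Theta'-\Theta|^{1+\alpha}$. The forward and terminal sources involve only $X'-X$. With \eqref{flow} we obtain
\[
\|u(s,X_s+v)-u(s,X_s)-\tilde P_sv\|_{L^2}\le C|v|^{1+\alpha}.
\]
Hence $\tilde P=P$.

From \eqref{F} and Lemma \ref{holder},
\begin{equation}\label{Fbound}
|F|\le C(1+|Q|),\qquad|\Delta F|\le C\big(|\Delta Q|+(1+|Q|)|\Delta\Theta|^\alpha\big).
\end{equation}
The conditional form of \eqref{mart} gives $\E_s\int_s^T|Q|^2dr\le C$ for all $s$. Iterated conditioning then gives $\E(\int|Q|^2dr)^k\le k!\,C^k$. Thus $\int|Q|^2dr$ has a bounded exponential moment, and Young's inequality yields the first bound in \eqref{Q}. The second follows from \eqref{mart} applied to $\Delta P$, together with \eqref{Fbound}, the Cauchy--Schwarz inequality and \eqref{flow}.
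\end{proof}

\subsection{The adjoint weight}
Consider the linearization of the coupled system, with sources:
\begin{equation}\label{lin}
d\dot X=(\nabla b\,\dot S+r^b)dt+(\nabla\Sigma\,\dot S+r^\Sigma)dM,\qquad d\dot Y=-(\nabla f\,\dot\Theta+r^f)dt+\dot VdM .
\end{equation}
We define $G\in\HH^{m\times d}$ and $a\in\R^{m\times m}$ by
\[
G=Q+\theta P^+,\qquad ay=f_yy+Pb_yy+\langle G,\Sigma_yy\rangle\quad(y\in\R^m),
\]
and we make the change of variables
\begin{equation}\label{change}
\eta=\dot Y-P\dot X,\qquad\zeta=\dot V-Q\dot X-P^+(\nabla\Sigma\,\dot S+r^\Sigma).
\end{equation}
Note that $\nabla b\,\dot S=\tilde b_x\dot X+b_y\eta$ and $\nabla\Sigma\,\dot S=\tilde\Sigma_x\dot X+\Sigma_y\eta$. When \eqref{prod} is applied to $P\dot X$, all terms containing $\dot X$ in the drift of $\eta$ cancel by \eqref{F}. Given the first equation of \eqref{lin}, the second is therefore equivalent to
\begin{equation}\label{eta}
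d\eta=-\big(a\eta+\langle\theta,\zeta\rangle+r^f+Pr^b+\langle G,r^\Sigma\rangle\big)dt+\zeta\,dM.
\end{equation}
Let the $m\times m$ matrix $\Lambda$ solve $d\Lambda=\Lambda a\,dt+\Lambda\theta\,dM$ and equal the identity at the starting time. By \eqref{prod} and \eqref{eta},
\begin{equation}\label{dual}
\Lambda\eta+\int\Lambda\big(r^f+Pr^b+\langle G,r^\Sigma\rangle\big)dt\quad\text{is a local martingale.}
\end{equation}
Finally, fix an orthogonal projection $\Pi$ of $\R^m$ and set
\[
w(t,x)=\E\big[\Lambda^{t,x}_T\Pi(\Lambda_T^{t,x})^\tr\big],\qquad\sw_t=w(t,X_t).
\]

\begin{lemma}[Estimates for the weight]\label{weight}
We have $\|\Lambda\|_{*p}\le C$ for all $p\ge2$. The function $w$ is bounded by $C$, and
\begin{equation}\label{wholder}
|w(t,x)-w(s,x')|\le C\big(|x-x'|^\alpha+(1+|x|)|t-s|^{\alpha/2}\big).
\end{equation}
Moreover $d\sw=-D\,dt+q\,dM$, where
\begin{equation}\label{D}
D=a\sw+\sw a^\tr+\langle\theta,q\rangle+\langle q,\theta^\tr\rangle+\langle\theta\sw^+,\theta^\tr\rangle,
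\end{equation}
and
\begin{equation}\label{Dbound}
\begin{gathered}
\|q\|_p+\|D\|_p\le C,\qquad\|\Delta q\|_2\le C|x-x'|^\alpha,\\
|\Delta D|\le C\big(|\Delta Q|+|\Delta q|+(1+|Q|+|q|)|\Delta\Theta|^\alpha\big).
\end{gathered}
\end{equation}
The bounds \eqref{wholder} and \eqref{Dbound} also hold with $(\nabla u,Q,F)$ in place of $(w,q,D)$.
\end{lemma}

\begin{proof}
The definitions give
\[
|a|\le C(1+|Q|),\qquad|\Delta a|\le C\big(|\Delta Q|+(1+|Q|)|\Delta\Theta|^\alpha\big),\qquad|\Delta\theta|\le C|\Delta\Theta|^\alpha.
\]
Let $\varpi_s=\exp(-\int_t^s|a|dr)$. By \eqref{Q}, $1/\varpi_T$ has bounded moments of all orders. The drift matrix $a-|a|I$ of $\varpi\Lambda$ is dissipative, $|\theta|\le C$, and $|\theta(e)|\le C\rho(e)$ on $E$. It\^o's formula therefore gives $\|\varpi\Lambda\|_{*p}\le C$ for all $p$, and hence $\|\Lambda\|_{*p}\le C$.

The difference $\Delta\Lambda$ solves the same linear equation with initial value zero and source $\Lambda^{t,x'}(\Delta a\,dt+\Delta\theta\,dM)$. The same argument, with \eqref{Q} and \eqref{flow}, gives
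\[
\|\varpi\Delta\Lambda\|_{*2}\le C\|\Lambda^{t,x'}\|_{*4}\big(\|\Delta a\|_4+\|\Delta\theta\|_4\big)\le C|x-x'|^\alpha .
\]
By H\"older's inequality, $w$ is bounded and $\alpha$-H\"older in $x$.

Now consider the linear BSDE with driver \eqref{D} and terminal value $\Pi$. The driver has Lipschitz constant $C$ in $q$ and $C(1+|Q|)$ in $\sw$. As in \cite{EH}, for large $p$ the Picard map is a contraction for the squared norm
\[
\E\int_t^Te^{p\int_t^s(1+|Q|)dr}\big((1+|Q_s|)|\sw_s|^2+|q_s|^2\big)ds,
\]
and the terminal value is admissible by \eqref{Q}. So there is a solution, temporarily denoted by $(\sw,q)$, with $\|\sw\|_{*2}<\infty$. By \eqref{prod} and \eqref{D},
\begin{equation}\label{particular}
\eta=\sw\Lambda^\tr,\quad\zeta=q\Lambda^\tr+\sw^+\theta^\tr\Lambda^\tr\qquad\text{solve \eqref{eta} without sources.}
\end{equation}
Hence $\Lambda\sw\Lambda^\tr$ is a martingale. The same holds when $\Lambda$ is restarted from the identity at any time $s$. The Markov property now identifies $\sw_s$ with $w(s,X_s)$.

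Since $\sw$ is bounded, $|D|\le C(1+|Q|+|q|)$, and \eqref{mart} bounds $\|q\|_p$ and $\|D\|_p$. The time regularity in \eqref{wholder} follows from
\[
w(s,x)-w(t,x)=\E\Big[w(t,X_t^{s,x})-w(t,x)+\int_s^tD\,dr\Big],\qquad s\le t.
\]
The bound on $\Delta D$ is read off from \eqref{D}, and \eqref{mart} applied to $\Delta\sw$ then bounds $\|\Delta q\|_2$. For $(\nabla u,Q,F)$, the time regularity is proved in the same way, and the other bounds are \eqref{Q} and \eqref{Fbound}.
\end{proof}

\section{Estimates for the time discretization}
In this section, and in the next until stated otherwise, $\xi=x$ is deterministic. The letter $\kappa$ denotes an arbitrary number in $(0,\alpha)$. We write $A\lesssim B$ if $A\le C(1+|x|)^kB$, where $C$ and $k$ depend only on $K,T,m,\alpha$ and on the exponents $p,\kappa,\epsilon$ in the statement.

For a process $B$ with $\|B\|_2<\infty$, put
\[
\bar B_t=\frac1{t_{n+1}-t_n}\E_{t_n}\int_{t_n}^{t_{n+1}}B_s\,ds,\qquad t\in[t_n,t_{n+1}).
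\]
This is the orthogonal projection of $B$ onto the adapted step processes. If $\Phi=\E\Phi+\int_0^TB\,dM$ is square integrable, we define
\[
\mathcal U_n\Phi=\int_{t_n}^{t_{n+1}}(B-\bar B)dM,\qquad|\Phi|_\pi^2=\sum_n\|\mathcal U_n\Phi\|_{L^2}^2=\|B-\bar B\|_2^2 .
\]
Then $|\cdot|_\pi$ is a seminorm, $|\Phi|_\pi\le\|\Phi\|_{L^2}$, and $\mathcal U_n\Phi=\mathcal U_n\E_{t_{n+1}}\Phi$.

\subsection{Regularity of the martingale integrands}
\begin{lemma}\label{linear}
Let $t$ be a grid point, and let $\phi$ map $\R^d$ into a Euclidean space.
\begin{enumerate}
\item[\rm(a)] If $\phi$ is $L$-Lipschitz, then $|\phi(X_t)|_\pi\lesssim Lh^{1/2}\log(2N)$.
\item[\rm(b)] If $|\phi(y)-\phi(y')|\le L(1+|y|)|y-y'|^\alpha$ for all $y,y'$, then $|\phi(X_t)|_\pi\lesssim Lh^{\kappa/2}\log(2N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may take $L=1$.

(a) The argument uses only the Lipschitz and growth bounds of $\tilde b,\tilde\Sigma,\phi$ and the time regularity supplied by \eqref{time}. These are preserved by mollification in space, and $|\cdot|_\pi$ is continuous on $L^2$. We may therefore assume that these functions are smooth in space with bounded derivatives.

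Write $\tilde\sigma_s=\tilde\sigma(s,X_s)$ and $\tilde\beta_s(e)=\tilde\beta(s,X_s,e)$. Let $\mathcal J_{s,t}$ be the Jacobian of $y\mapsto X_t^{s,y}$ at $y=X_s$. Apply It\^o's formula to the function $(s,y)\mapsto\E\phi(X_t^{s,y})$. It shows that the integrand of $\phi(X_t)$ at a time $s<t$ is $\E_s\Xi_s$, where
\[
\Xi_s=\Big(\nabla\phi(X_t)\mathcal J_{s,t}\tilde\sigma_s,\ \ e\mapsto\phi\big(X_t^{s,X_s+\tilde\beta_s(e)}\big)-\phi(X_t)\Big).
\]
Clearly $\E|\Xi_0|^2\lesssim1$. For $r\le s\le t$, the flow property and Lipschitz stability on $[s,t]$ give
\begin{align*}
\E|\Xi_r-\Xi_s|^2&\le C\,\E|\mathcal J_{r,s}\tilde\sigma_r-\tilde\sigma_s|^2+C\int_E\E\big|X_s^{r,X_r+\tilde\beta_r(e)}-X_s-\tilde\beta_s(e)\big|^2\lambda(de)\\
&\le C(s-r)\E|\tilde\Sigma(r,X_r)|^2+C\,\E|\tilde\Sigma(r,X_r)-\tilde\Sigma(s,X_s)|^2\lesssim s-r .
\end{align*}
Compare $\E_s\Xi_s$ with the step process $\E_\tau\Xi_\tau$. With $\mathcal D_n=\E_{t_{n+1}}-\E_{t_n}$, this gives
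\begin{equation}\label{chain}
|\phi(X_t)|_\pi^2\lesssim h+h\sum_{t_n<t}\|\mathcal D_n\Xi_{t_n}\|_{L^2}^2 .
\end{equation}
Let $n_j=2^j\lfloor n/2^j\rfloor$ and $j_0=\lceil\log_2N\rceil$. Then
\[
\Xi_{t_n}=\Xi_0+\sum_{j<j_0}\big(\Xi_{t_{n_j}}-\Xi_{t_{n_{j+1}}}\big).
\]
For fixed $j$, the distinct intervals $[t_{n_{j+1}},t_{n_j}]$ have disjoint interiors. The $\mathcal D_n$ are mutually orthogonal projections. Grouping the indices $n$ that share an interval, we get
\[
\sum_n\big\|\mathcal D_n(\Xi_{t_{n_j}}-\Xi_{t_{n_{j+1}}})\big\|_{L^2}^2\lesssim T.
\]
By the triangle inequality over $j$, the sum in \eqref{chain} is $\lesssim(1+j_0)^2$. This proves (a).

(b) Let $\varrho=h^{-(\alpha-\kappa)/2}\ge1$. Choose a maximal $h^{1/2}$-separated subset of the ball of radius $\varrho$. On this subset, $\phi$ is Lipschitz with constant $2\varrho h^{(\alpha-1)/2}$. Extend it with the same constant by Kirszbraun's theorem, and compose the extension with the projection onto the ball. The resulting function $\phi_h$ satisfies
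\[
|\phi(y)-\phi_h(y)|\le4\varrho h^{\alpha/2}+(1+|y|)^21_{\{|y|>\varrho\}}.
\]
Since $X_t$ has moments of all orders, $\|(\phi-\phi_h)(X_t)\|_{L^2}\lesssim h^{\kappa/2}$. Part (a) gives $|\phi_h(X_t)|_\pi\lesssim h^{\kappa/2}\log(2N)$, and (b) follows.
\end{proof}

\begin{lemma}[$L^2$-regularity]\label{reg}
For every $\epsilon>0$ and $\kappa\in(0,\alpha)$,
\[
\|V-\bar V\|_2\lesssim h^{(1-\epsilon)/2},\qquad\|Q-\bar Q\|_2+\|q-\bar q\|_2\lesssim h^{\kappa/2}.
\]
\end{lemma}

\begin{proof}
Deleting grid points can only increase the left-hand sides. At the cost of doubling the mesh, we may thus assume that $N\le CT/h$. Powers of $\log(2N)$ are then absorbed by changing $\kappa$ or $\epsilon$.

We first treat $q$. For $s\le t$ we have
\[
\sw_s-\E_s\sw_t=\phi_{s,t}(X_s),\qquad\phi_{s,t}(y)=\E\int_s^tD^{s,y}_r\,dr.
\]
Along $\Theta^{s,y}$, the It\^o isometry, \eqref{wholder} and \eqref{Dbound}, applied to both $\sw$ and $P$, give
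\[
\E\int_s^t(1+|Q|^2+|q|^2)dr\le C(1+|y|)^2(t-s)^\alpha .
\]
For the starting points $y$ and $y'$, H\"older's inequality and \eqref{flow} give
\[
\E\int_s^t|\Delta\Theta|^{2\alpha}dr\le C(t-s)^{1-\alpha}|y-y'|^{2\alpha}.
\]
Inserting these bounds in \eqref{Dbound} and using the Cauchy--Schwarz inequality, we find
\begin{equation}\label{duhamel}
|\phi_{s,t}(y)-\phi_{s,t}(y')|\le C(t-s)^{1/2}(1+|y|)|y-y'|^\alpha .
\end{equation}

Set $t_k=T$ for $k>N$. Given $n<N$, let $s_j=s_j(n)$ be the grid point with index $2^j\lceil(n+1)/2^j\rceil$. Then $s_0=t_{n+1}$ and $s_{j_0}=T$, and telescoping gives
\[
\sw_{t_{n+1}}=\E_{t_{n+1}}\Big[w(T,X_T)+\sum_{j<j_0}\phi_{s_j,s_{j+1}}(X_{s_j})\Big].
\]
For fixed $j$, the distinct intervals $[s_j,s_{j+1}]$ have disjoint interiors. Summing over these intervals $[s,t]$, we obtain from Lemma \ref{linear}(b) and \eqref{duhamel} that
\[
\sum_n\|\mathcal U_n\phi_{s_j,s_{j+1}}(X_{s_j})\|_{L^2}^2\le\sum_{[s,t]}|\phi_{s,t}(X_s)|_\pi^2\lesssim h^\kappa\log^2(2N).
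\]
The same lemma applies to $w(T,X_T)$. Hence $\sum_n\|\mathcal U_n\sw_{t_{n+1}}\|_{L^2}^2\lesssim h^\kappa\log^4(2N)$. Finally,
\[
\int_{t_n}^{t_{n+1}}(q-\bar q)dM=\mathcal U_n\Big(\sw_{t_{n+1}}+\int_{t_n}^{t_{n+1}}D\,dr\Big),
\]
and the drift terms contribute at most $h\|D\|_2^2$ to the sum of squares. This proves the bound for $q$.

The proof for $Q$ is identical, with $(\nabla u,F)$ in place of $(w,D)$. For $V$ we use $(u,f)$. In that case $\phi_{s,t}$ is $C(t-s)^{1/2}$-Lipschitz by \eqref{flow}, and we apply Lemma \ref{linear}(a).
\end{proof}

\subsection{Products}
Call a Hilbert-space-valued process $B$ \emph{regular} if $\|B\|_p\lesssim1$ for all $p$ and $\|B-\bar B\|_2\lesssim h^{\kappa/2}$ for all $\kappa<\alpha$. Call an adapted process $A$ of linear operators a \emph{multiplier} if, in operator norm,
\[
\E_s|A_t-A_s|^2\le(t-s)^\alpha\Upsilon_s\quad(s\le t),\qquad\|A\|_{*p}+\|\Upsilon\|_{*p}\lesssim1\quad\text{for all }p,
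\]
for some process $\Upsilon$. We shall use H\"older's inequality in the form
\begin{equation}\label{interp}
\|\Phi\Phi'\|_{L^2}\le\|\Phi\|_{L^2}^{1-\epsilon}\,\big\|\Phi(\Phi')^{1/\epsilon}\big\|_{L^2}^{\epsilon},\qquad\Phi,\Phi'\ge0,\quad0<\epsilon<1 .
\end{equation}

\begin{lemma}\label{products}
If $A$ is a multiplier and $B$ is regular, then $AB$ is regular. The processes $P$, $P^+$, $\sw$, $\sw^+$, $\nabla b$, $\nabla\Sigma$, $\Lambda$ and their adjoints are multipliers. The processes $Q,q,f_x,f_y,\theta$ and $G$ are regular.
\end{lemma}

\begin{proof}
We have $\int|\bar B|^2dt\le\sum_n\E_{t_n}\int_{t_n}^{t_{n+1}}|B|^2dt$. The dual form of Doob's inequality therefore gives
\begin{equation}\label{doob}
\|\bar B\|_p\le C\|B\|_p,\qquad p\ge2 .
\end{equation}
Write $AB-A_\tau\bar B=A(B-\bar B)+(A-A_\tau)\bar B$. For the first term, apply \eqref{interp} with $\Phi=(\int|B-\bar B|^2dt)^{1/2}$ and $\Phi'=\sup|A|$. It shows that the $\|\cdot\|_2$-norm is $\lesssim h^{\kappa/2}$ for every $\kappa<\alpha$. For the second term, condition on $\mathcal F_\tau$. Its squared norm is at most $h^\alpha\E[\sup\Upsilon\int|\bar B|^2dt]\lesssim h^\alpha$. Since $A_\tau\bar B$ is an adapted step process, $AB$ is regular.

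Comparing jumps shows that, up to a $dt\,d\mathbb P\,d\nu$-null set,
\[
P^+_t(e)=\nabla u\big(t,X_t+1_E(e)\beta(t,S_t,e)\big),
\]
and similarly for $\sw^+$. As multiplication operators on $\HH$, their norms are bounded by the supremum over $e$. Since $\rho$ is bounded, \eqref{wholder} and \eqref{time} show that $P,P^+,\sw,\sw^+$ are multipliers. The same argument applies to $\nabla b$ and $\nabla\Sigma$. For $\Lambda$, the identity $\Lambda_t=\Lambda_s\Lambda_t^{s,X_s}$ and the uniform moment bounds give $\E_s|\Lambda_t-\Lambda_s|^2\le C(t-s)|\Lambda_s|^2$.

The processes $Q$ and $q$ are regular by Lemma \ref{reg}. The process $\nabla f$ is bounded, and
\[
|\nabla f(t,\Theta_t)-\nabla f(\tau,S_\tau,\bar V_t)|\le C\big(h^{1/2}+|S_t-S_\tau|+|V_t-\bar V_t|\big)^\alpha .
\]
By \eqref{time} and Lemma \ref{reg}, $f_x,f_y,\theta$ are regular. Hence so is $G=Q+\theta P^+$.
\end{proof}

\section{Error estimates for the deep learning scheme}
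The proof of the main theorem now has two steps. First, the error in the initial value equals a weighted mean of the residual, up to terms of higher order. Second, this weighted mean is almost a directional derivative of the loss.

For a control $c$ we put
\[
\delta=(h+\LL(c))^{1/2},\qquad\omega_t=|\Theta^\pi_\tau-\Theta_t|.
\]
By Theorem \ref{main}(i), $\nn{\Theta^\pi-\Theta}_2+\|\omega\|_2\lesssim\delta$.

\begin{lemma}[Error representation]\label{repr}
For every control $c$,
\[
\big|Y_0^\pi-u(0,x)-\E[\Lambda_TR(c)]\big|\lesssim\delta^{1+\kappa}.
\]
\end{lemma}

\begin{proof}
The left-hand side is always $\lesssim\delta$, so we may assume $\delta\le1$. Then $\nn{\Theta^\pi}_2\lesssim1$. The difference $\dot\Theta=\Theta^\pi-\Theta$ solves \eqref{lin} with $\dot X_0=0$ and
\[
r^\chi=\tilde r^\chi-\nabla_S\chi\,(S^\pi_t-S^\pi_\tau),\qquad\tilde r^\chi=\chi(\tau,\Theta^\pi_\tau)-\chi(t,\Theta_t)-\nabla\chi\,(\Theta^\pi_\tau-\Theta_t).
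\]
The functions $\chi=b,\Sigma,f$ are Lipschitz with $\alpha$-H\"older derivatives, so
\begin{equation}\label{rem}
|\tilde r^\chi|\le C\big(h^{(1+\alpha)/2}+\min(\omega,\omega^{1+\kappa})\big).
\end{equation}
For $\chi=\Sigma$ we may replace $\omega$ by $|S^\pi_\tau-S_t|$. In the same way, $|\eta_T-R(c)|\le C|X^\pi_T-X_T|^{1+\kappa}$.

The local martingale in \eqref{dual} has an integrable supremum, and $\eta_0=Y_0^\pi-u(0,x)$. Taking expectations gives
\begin{multline}\label{identity}
Y_0^\pi-u(0,x)-\E[\Lambda_TR(c)]=\E[\Lambda_T(\eta_T-R(c))]+\E\int_0^T\Lambda(\tilde r^f+P\tilde r^b)dt\\
+\E\int_0^T\langle H,\tilde r^\Sigma\rangle dt-\E\int_0^TB_t(S^\pi_t-S^\pi_\tau)dt,
\end{multline}
where
\[
H=\Lambda G,\qquad Bv=\Lambda\big(\nabla_Sf\,v+P\nabla b\,v+\langle G,\nabla\Sigma\,v\rangle\big)\quad(v\in\R^{d+m}).
\]
Both $H$ and $B$ are regular by Lemma \ref{products}.

Since $1+\kappa<2$, H\"older's inequality bounds the first two terms on the right of \eqref{identity} by $\lesssim\delta^{1+\kappa}$.

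In the third term, replacing $H$ by $\bar H$ costs at most $\|H-\bar H\|_2\|\tilde r^\Sigma\|_2\lesssim h^{\kappa/2}\delta$. By \eqref{rem}, what remains is at most
\[
C\,\E\int_0^T|\bar H_t|\Big(h^{(1+\alpha)/2}+\sup_r|S^\pi_r-S_r|^{1+\kappa}+\E_\tau|S_t-S_\tau|^{1+\kappa}\Big)dt.
\]
This is $\lesssim\delta^{1+\kappa}$ by \eqref{doob}, H\"older's inequality and \eqref{time}.

In the fourth term, replacing $B$ by $\bar B$ costs $\lesssim h^{\kappa/2}h^{1/2}$, by \eqref{incr}. The process $\bar B_t$ is $\mathcal F_\tau$-measurable, and $|\E_\tau(S^\pi_t-S^\pi_\tau)|\le Ch(1+|\Theta^\pi_\tau|)$. So what remains is $\lesssim h$. Since $h\le\delta^2\le1$, the lemma follows.
\end{proof}

\begin{lemma}[A descent direction]\label{descent}
Let $\ell\in\R^m$ be a unit vector and put $\Psi=\Pi\Lambda_T^\tr\ell$. There is a control $\dot c$ with $\|\dot c\|\lesssim1$ such that, for every control $c$ and every $s>0$,
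\[
\|R(c-s\dot c)-R(c)+s\Psi\|_{L^2}\lesssim s(\delta+s)^\kappa .
\]
\end{lemma}

\begin{proof}
We first solve the linearized system with terminal residual $\Psi$. Put
\[
\eta=\sw\Lambda^\tr\ell,\qquad\zeta=q\Lambda^\tr\ell+\sw^+\theta^\tr\Lambda^\tr\ell.
\]
Then $\eta_T=\Psi$, and by \eqref{particular} this pair solves \eqref{eta} without sources. Let
\[
d\dot X=(\tilde b_x\dot X+b_y\eta)dt+(\tilde\Sigma_x\dot X+\Sigma_y\eta)dM,\qquad\dot X_0=0,
\]
and invert \eqref{change} by setting
\[
\dot Y=P\dot X+\eta,\qquad\dot V=\zeta+Q\dot X+P^+\nabla\Sigma\,\dot S .
\]
Then $\dot\Theta$ solves \eqref{lin} without sources, and $\dot Y_T-\nabla g(X_T)\dot X_T=\Psi$.

Since $|\eta|\le C|\Lambda|$, we have $\|\dot X\|_{*p}\le C$ and $\E_r|\dot X_t-\dot X_r|^2\le C(t-r)(|\dot X_r|^2+|\Lambda_r|^2)$. Thus $\dot X$ is a multiplier. Each term of $\dot V$ arises by applying multipliers successively to $q$, $\theta$, $Q$ or a constant. By Lemma \ref{products}, $\dot V$ is regular. We take
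\[
\dot c=(\dot Y_0,\bar{\dot V}),
\]
which satisfies $\|\dot c\|\lesssim1$.

Let $\Theta^s$ be the scheme \eqref{euler} with control $c-s\dot c$. By Gronwall's lemma, $\nn{\Theta^s-\Theta^\pi}_2\lesssim s$. This proves the claim when $\delta+s\ge1$, so assume $\delta+s<1$.

For $\chi=b,\Sigma,f$, let $\chi^s_t$ be the average of $\nabla\chi(\tau,\cdot)$ over the segment from $\Theta^s_\tau$ to $\Theta^\pi_\tau$. It is bounded, and
\[
|\chi^s_t-\nabla\chi(t,\Theta_t)|\le C\big(h^{1/2}+\omega_t+|\Theta^s_\tau-\Theta^\pi_\tau|\big)^\alpha.
\]
Therefore $\Phi_\chi=(\int_0^T|\chi^s-\nabla\chi|^2dt)^{1/2}$ is bounded and satisfies $\|\Phi_\chi\|_{L^2}\lesssim(\delta+s)^\alpha$.

The process $A=(S^\pi-S^s)/s-\dot S$ starts from zero. The integrand of its $Y$-component is $\bar{\dot V}-\dot V$. Its other three coefficients are, up to sign,
\begin{equation}\label{three}
\chi^s_t\,(A_\tau,0)+\chi^s_t\,(\dot S_\tau-\dot S_t,\ \bar{\dot V}_t-\dot V_t)+(\chi^s_t-\nabla\chi)\,\dot\Theta_t,\qquad\chi=b,\Sigma,f .
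\end{equation}
The middle term has $\|\cdot\|_2$-norm $\lesssim h^{\kappa/2}$. Indeed, $\dot V$ is regular, and \eqref{lin} gives $\|\dot S-\dot S_\tau\|_2\lesssim h^{1/2}$.

For $\chi=\Sigma$, the stochastic integral of the last term in \eqref{three} has $L^2$-norm at most $\|\Phi_\Sigma\sup|\dot S|\|_{L^2}$. For $\chi=b,f$, its time integral has $L^2$-norm at most $\|\Phi_\chi(\int|\dot\Theta|^2dt)^{1/2}\|_{L^2}$. By \eqref{interp}, both are $\lesssim(\delta+s)^\kappa$. Gronwall's lemma now yields $\|A_T\|_{L^2}\lesssim(\delta+s)^\kappa$.

Finally, let $g^s$ be the average of $\nabla g$ over the segment from $X^s_T$ to $X^\pi_T$. Then
\[
\big|s^{-1}(R(c)-R(c-s\dot c))-\Psi\big|\le C|A_T|+|g^s-\nabla g(X_T)|\,|\dot X_T|.
\]
One more application of \eqref{interp} completes the proof.
\end{proof}

The last lemma identifies the minimal loss for a general initial state. We write $\LL^*(x)$ for the minimal loss when $\xi=x$.

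\begin{lemma}\label{networks}
For square integrable $\xi$ we have $\LL^*=\E[\LL^*(\xi)]$, and this number is also the infimum of $\LL$ over network controls.
\end{lemma}

\begin{proof}
Let $\mathcal T_n(z,v)$ be the random outcome of the $n$th Euler step from the state $z\in\R^{d+m}$ with control value $v\in\HH^m$. It is Lipschitz in $(z,v)$ as a map into $L^2$. Define
\[
\vartheta_N(x,y)=|y-g(x)|,\qquad\vartheta_n(z)=\inf_v\|\vartheta_{n+1}(\mathcal T_n(z,v))\|_{L^2}.
\]
These functions are Lipschitz by backward induction. Conditioning step by step gives $\LL(c)\ge\E\inf_y\vartheta_0(\xi,y)^2$ for every control $c$.

Conversely, suppose that $S^\pi_{t_n}\in L^2$ has been constructed. Restrict the infimum to the first $k$ points of a dense sequence in $\HH^m$ and let $k\to\infty$. By dominated convergence, some Borel feedback with finitely many values makes $\E\vartheta_{n+1}(S^\pi_{t_{n+1}})^2$ as close to $\E\vartheta_n(S^\pi_{t_n})^2$ as we wish.

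This cost is continuous in the feedback for the norm of $L^2({\rm law}(S^\pi_{t_n});\HH^m)$. Compactly supported, continuous, piecewise affine functions of $z$ (for $Z$) and of $(z,e)$ (for $U$, with support away from $e=0$) are dense in that space. Each such function is a ReLU network \cite{ABMM}. The initial value is treated in the same way. Proceeding forward in $n$, we see that network controls approach the lower bound. Applying this also to deterministic initial states gives $\LL^*(x)=\inf_y\vartheta_0(x,y)^2$, and both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}{\rm(ii)} and {\rm(iii)}]
First let $\xi=x$. Write $R=R(c)$, $\LL=\LL(c)$ and
\[
\mathbf e=(Y_0^\pi-u(0,x),\ J^\pi-J)\in\R^{m+1}.
\]
By part (i) and the Lipschitz continuity of $\varphi$ and $\psi$,
\begin{equation}\label{crude}
|\mathbf e|^2\le C\big[(1+|x|^2)h+\LL\big].
\end{equation}
For the control $(u(0,x),\bar V)$, Gronwall's lemma and \eqref{time} give $\E|S^\pi_T-S_T|^2\lesssim h+\|V-\bar V\|_2^2$. By Lemma \ref{reg},
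\begin{equation}\label{floor}
\LL^*\lesssim h^{1-\epsilon}.
\end{equation}

\emph{Step 1: the statistic as an extra component.} Append to $Y$ the component
\[
Y^{m+1}_t=\E_t\Big[\varphi(X_T)+\int_t^T\psi(r,\Theta_r)dr\Big].
\]
By \eqref{flow}, the enlarged system satisfies Assumptions 1--3 with a constant depending only on $K$ and $T$. Extend $c$ by the pair $(J,\bar V^{m+1})$. The new component of the residual is
\[
R^{m+1}=\varphi(X_T)-\varphi(X_T^\pi)+\int_0^T\big(\psi(t,\Theta_t)-\psi(\tau,\Theta^\pi_\tau)\big)dt+\int_0^T(\bar V^{m+1}-V^{m+1})dM .
\]
Thus $\E R^{m+1}=J-J^\pi$, and $\|R^{m+1}\|_{L^2}\lesssim\delta+h^{(1-\epsilon)/2}$ by Lemma \ref{reg}. Since $\kappa<\alpha$ and $\epsilon>0$ are arbitrary, Lemmas \ref{repr} and \ref{descent} hold for the enlarged system with the original $\delta$.

No coefficient depends on the new component. Hence the last columns of $a$ and $\theta$ vanish, and the last column of $\Lambda$ is the last unit vector. Let $\Pi$ be the projection onto the first $m$ coordinates. Choose a unit vector $\ell\in\R^{m+1}$ with $\ell\cdot\mathbf e=|\mathbf e|$, and regard $\Psi=\Pi\Lambda_T^\tr\ell$ as a vector in $\R^m$. Lemma \ref{repr} then gives
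\begin{equation}\label{key1}
\big|\,|\mathbf e|-\E[\Psi\cdot R]\,\big|\lesssim\delta^{1+\kappa}.
\end{equation}
The first $m$ components of the residual depend only on the first $m$ components of the control. Lemma \ref{descent} therefore provides a control $\dot c$ of the original scheme, with $\|\dot c\|\lesssim1$, such that
\begin{equation}\label{key2}
R(c-s\dot c)=R-s\Psi+r_s,\qquad\|r_s\|_{L^2}\lesssim s(\delta+s)^\kappa .
\end{equation}
By Lemma \ref{weight}, $\E|\Psi|^2\le C_0$ for a constant $C_0\ge1$ that does not depend on $x$.

\emph{Step 2: proof of} (iii). The map $c\mapsto R(c)\in L^2$ is Lipschitz, and it is G\^ateaux differentiable by dominated convergence. Letting $s\downarrow0$ in \eqref{key2} shows that the derivative of $\LL$ in the direction $\dot c$ differs from $2\E[\Psi\cdot R]$ by $\lesssim\delta^{1+\kappa}$. With \eqref{key1} we obtain $|\mathbf e|\lesssim\|\nabla\LL(c)\|+\delta^{1+\kappa}$. This is \eqref{grad}, with $\kappa=\alpha-\epsilon$.

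\emph{Step 3: proof of} (ii). Take $s=|\mathbf e|/(2C_0)$, which we may assume positive. By \eqref{crude}, $s\lesssim\delta$. From \eqref{key2},
\[
\LL^*\le\LL(c-s\dot c)\le\LL-2s\,\E[\Psi\cdot R]+2C_0s^2+2\|R\|_{L^2}\|r_s\|_{L^2}+2\|r_s\|_{L^2}^2 .
\]
Inserting \eqref{key1} and the bound on $r_s$, we get
\[
\frac{|\mathbf e|^2}{2C_0}-(\LL-\LL^*)\lesssim|\mathbf e|\,\delta^{1+\kappa}+\delta^{2+2\kappa}.
\]
Young's inequality then gives
\begin{equation}\label{almost}
|\mathbf e|^2-4C_0(\LL-\LL^*)\lesssim(h+\LL)^{1+\kappa}.
\end{equation}
If $\LL\ge2\LL^*+(1+|x|^2)h$, then \eqref{crude} already gives $|\mathbf e|^2\le C(\LL-\LL^*)$. Otherwise $h+\LL\lesssim h^{1-\epsilon}$ by \eqref{floor}, and we use \eqref{almost}. Since $\kappa<\alpha$ and $\epsilon>0$ are arbitrary, in both cases
\begin{equation}\label{pointwise}
|\mathbf e|^2\le C(\LL-\LL^*(x))+C_\epsilon(1+|x|)^kh^{1+\alpha-\epsilon},
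\end{equation}
with $C$, $C_\epsilon$ and $k$ independent of $x$.

Now let $\xi$ be random. Since $\xi$ is independent of $(W,\mu)$, conditioning a control on $\xi=x$ yields a control for the initial state $x$, for almost every $x$ under the law of $\xi$. Integrate \eqref{floor} and \eqref{pointwise} against this law. Lemma \ref{networks}, together with Jensen's inequality for $J^\pi-J$, gives (ii).
\end{proof}

\section{Examples}
We give three examples that can be computed exactly. In each of them $T=1$, $m=1$, $\beta=0$, $\gamma=0$ and the grid is uniform. The systems are decoupled, so Assumption 2 holds.

\subsection{The loss stays of order $h$}
Take $d=1$, $X=W$, $f=0$ and $g=\sin$. Then $Z_t=e^{-(1-t)/2}\cos W_t$ is a martingale, so $\bar Z=Z_\tau$. Consequently
\[
\LL^*=\int_0^1\E|Z_t-Z_\tau|^2dt\sim\frac h2\int_0^1e^{-(1-t)}\,\E\sin^2W_t\,dt\qquad(h\to0).
\]
Even for smooth data, then, a bound on the squared error that contains the term $C\LL$ cannot give an order above $1/2$. The same computation shows that the order in part (i) is optimal.

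\subsection{The exponent $1+\alpha$ is optimal}
Let $\alpha\in[0,1]$, $d=2$, $\xi=(1,0)^\tr$, $f=0$ and
\[
dX_t=-\tfrac12X_t\,dt+\begin{pmatrix}0&-1\\1&0\end{pmatrix}X_t\,dW^1_t,\qquad g(x)=k(x)\,\big||x|^2-1\big|^{1+\alpha}.
\]
Here $k\ge0$ is smooth, has compact support and equals one near the unit circle. Assumption 1 holds, and so does Assumption 3 when $\alpha>0$. By It\^o's formula $|X_t|=1$, so $u(0,\xi)=0$. The Euler scheme satisfies
\[
|X^\pi_1|^2=\prod_{n<N}\Big(1+(W^1_{t_{n+1}}-W^1_{t_n})^2-h+\tfrac14h^2\Big).
\]
Taking logarithms and applying the central limit theorem, we see that $h^{-1/2}(|X_1^\pi|^2-1)$ converges in law to a centered Gaussian variable $\mathcal N$ of variance $2$.

Since $f=0$, the loss equals $|Y_0^\pi-\E g(X_1^\pi)|^2$ plus a term that does not involve $Y_0^\pi$. It has a minimizer, given by orthogonal projection, and the minimizer has $Y_0^\pi=\E g(X_1^\pi)$. By Fatou's lemma,
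\[
\liminf_{h\to0}h^{-(1+\alpha)}|Y_0^\pi-u(0,\xi)|^2\ge\big(\E|\mathcal N|^{1+\alpha}\big)^2>0 .
\]
At the minimizer, the excess loss and the gradient vanish, and $\LL\le\E|g(X_1^\pi)-g(X_1)|^2\le Ch$. Hence neither \eqref{super} nor \eqref{grad} holds with an exponent larger than $1+\alpha$. The case $\alpha=0$ shows that Lipschitz continuity alone gives no superconvergence. Moreover, shifting $Y_0^\pi$ from its optimal value by $s$ raises the loss by exactly $s^2$. So the dependence on $\LL-\LL^*$ in \eqref{super} is optimal too.

\subsection{The time regularity is needed}
Let $b=\sigma=g=0$ and $f(t)=\sum_{k\ge0}2^{-\vartheta k}\cos(2\pi2^kt)$, which is $\vartheta$-H\"older for $\frac12\le\vartheta<1$. Then $u(0,\cdot)=0$. For $N=2^j$, the control with zero loss has
\[
Y_0^\pi=h\sum_{n<N}f(t_n)=\sum_{k\ge j}2^{-\vartheta k}\ge h^\vartheta.
\]
The time exponent $(1+\alpha)/2$ in Assumption 3 therefore cannot be lowered.

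\section{Concluding remarks}
We have shown that the deep FBSDE method approximates the PIDE solution at the initial time, and smooth statistics of the FBSDEJ, with any order below $(1+\alpha)/2$. The training error enters only through the excess loss, and no order above $(1+\alpha)/2$ is possible. For Lipschitz derivatives, the number of time steps sufficient for an accuracy ${\rm tol}$ falls from order ${\rm tol}^{-2}$ to order ${\rm tol}^{-1-\epsilon}$, with no change to the algorithm.

Several questions remain. We do not know whether $\epsilon$ can be removed from \eqref{super}. The estimates concern the exact loss, and they do not assert that stochastic gradient descent reaches a small excess loss. The gradient in \eqref{grad} is taken with respect to the control, so stationarity in the parameters of a fixed network need not make it vanish. Finally, forward coefficients depending on $(Z,U)$, which \cite{FG} allows under monotonicity, are not covered.

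\end{document}
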